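\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Arch}{\mathcal{A}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\title{When Symmetry Meets Bias:\\
A Short Proof that Two Theories of Initialization Agree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide untrained neural networks are described by two theories that average over
different sources of randomness. Mean-field (MF) theory averages over the
weights and predicts whether a network can be trained. The theory of initial
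guessing bias (IGB) averages over the inputs and predicts whether a network
favours one class. Bassi et al.\ showed that the two are equivalent. In this
work, we give a short proof of their theorem for a generic architecture in the
MF regime. Orthogonal inputs are interchangeable, so the Gaussian signal at a
node is a term shared by all inputs plus independent noise. The law of large
numbers then identifies the shared term with the IGB centre. The argument
involves a single node and uses neither a recursion over layers nor any earlier
result on IGB.
\end{abstract}

\section{Introduction}

The state of a deep network before training has a lasting effect on how it
learns. Mean-field (MF) theory studies this state by following fixed inputs
through an ensemble of wide random networks \citep{poole,schoenholz}. Its
central quantity is the correlation $c$ between the signals of two inputs, whose
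behaviour with depth is tied to vanishing and exploding gradients.

A more recent line of work fixes one network and follows a whole dataset through
it. The signal at each node then fluctuates around a centre that is generally
not zero, so that most inputs may be assigned to one class. This is the initial
guessing bias (IGB), measured by a drift ratio $\gamma$
\citep{francazi24,francazi26}. A similar preference appears in untrained
language models \citep{li}.

The main theorem of \citet{bassi} translates the variances of one theory into
those of the other, and gives $c=\gamma/(1+\gamma)$. Its proof starts from the
distribution of the signals over the data, which \citet{francazi24} derived
layer by layer for multi-layer perceptrons (MLPs). Earlier, \citet{luther} had
obtained weight-averaged versions of the same identities for ReLU MLPs from the
MF recursion. Since the identities do not mention the layers of the network, it
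is natural to ask for a proof that does not look at them either.

\paragraph{Main Contributions}
\begin{itemize}
\item We give a \textbf{short proof of the MF/IGB equivalence for a generic
architecture}. It uses a relabelling of the samples and the law of large
numbers, and is contained entirely in App.~\ref{app:proof}.
\item The same lines yield the \textbf{Gaussian form of a node's signal over the
data and the self-averaging of its variance}, which the original proof takes as
its starting point.
\item We make the \textbf{mean-field hypothesis} precise, and check it for MLPs
with biases and pooling.
\end{itemize}

\section{Background}

\subsection{Setup}\label{sec:setup}

Following \citet{bassi}, an architecture $\Arch$ maps the sample
$\xi(a)\in\R^{N_0}$ to pre-activations (signals) $Y^{(l)}(a)\in\R^{N_l}$ through
\begin{equation}\label{eq:net}
Y^{(l)}(a)=F\bigl(\phi^{(l)}(Y^{(l-1)}(a));\W^{(l)}\bigr),
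\qquad Y^{(0)}(a)=\xi(a).
\end{equation}
Here $\phi^{(l)}$ is any activation function, possibly acting on several nodes,
and $F$ is linear or affine. The weights $\W$ are random and independent of the
data. All we use of Eq.~\eqref{eq:net} is that every sample passes through the
same random measurable map.

The infinite-width limit runs along a sequence of networks, indexed by
$N=1,2,\dots$, whose input and hidden widths are at least $N$. A \emph{dataset}
provides samples $\xi(1),\xi(2),\dots\in\R^{N_0}$ for each $N$. As in
\citet{bassi}, we let $N\to\infty$ before the number $D$ of samples in use.

\paragraph{Initial condition}
The theorem concerns inputs with overlaps
$q^{(0)}_{ab}\equiv\xi(a)\cdot\xi(b)/N_0=\delta_{ab}$. This condition has three
natural readings, and one proof covers them all:
\begin{itemize}
\item[(E)] for each $a,b$, it holds \emph{exactly} for all large $N$;
\item[(A)] for each $a,b$, it holds \emph{asymptotically} as $N\to\infty$;
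\item[(G)] the components of the samples are i.i.d.\ standard \emph{Gaussians},
drawn afresh for each $N$.
\end{itemize}
We fix any one reading and call the corresponding datasets \emph{admissible}. In
case (G), ``every admissible dataset'' means almost every draw.

\subsection{Mean field: averaging over the weights}

\citet{bassi} describe the MF regime as the limit in which, at fixed inputs, the
signals become centred Gaussians, i.i.d.\ across nodes. We need only the part of
this description that concerns one node, and formalize it as follows.

\begin{definition}[Mean-field regime]\label{def:mf}
The architecture $\Arch$ is in the MF regime if, for every admissible dataset,
every layer $l>0$, every node $i$ and every $D$, the vector
$\bigl(Y^{(l)}_i(1),\dots,Y^{(l)}_i(D)\bigr)$ converges in law over $\W$, as
$N\to\infty$, to a centred Gaussian vector.
\end{definition}

The covariance matrix of this limit is denoted by $(q^{(l)}_{ab})$, omitting the
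node index. The definition does not prescribe its form or its dependence on the
dataset. The correlation coefficient is
$c^{(l)}_{ab}=q^{(l)}_{ab}\big/\bigl(q^{(l)}_{aa}q^{(l)}_{bb}\bigr)^{1/2}$.

\subsection{Initial guessing bias: averaging over the data}

Write $\avg{x}_D=\frac1D\sum_{a=1}^D x(a)$. At fixed weights, the centre of a
node and its variance over the data are
\begin{equation}\label{eq:muv}
\mu_D=\avg{Y^{(l)}_i}_D,\qquad v_D=\avg{(Y^{(l)}_i-\mu_D)^2}_D .
\end{equation}
Both are random variables, since they depend on $\W$.

\begin{definition}[IGB variances and drift ratio]\label{def:igb}
Take limits in law, first as $N\to\infty$ and then as $D\to\infty$. The centres
variance $\sigma_\mu^{2\,(l)}$ is the variance of the limit of $\mu_D$. The data
variance $\sigma_y^{2\,(l)}$ is the limit of $v_D$. The drift ratio is
$\gamma^{(l)}=\sigma_\mu^{2\,(l)}/\sigma_y^{2\,(l)}$.
\end{definition}

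We will prove that these limits exist and that the second is a constant, that
is, self-averaging.

\section{Connecting the two theories through symmetry}\label{sec:main}

The following is the theorem of \citet[Sec.~3 and App.~E]{bassi}.

\begin{theorem}[MF/IGB equivalence, informal]\label{thm:informal}
Let $\Arch$ be any architecture in the MF regime, with
$q^{(0)}_{ab}=\delta_{ab}$. When the width and then the number of samples tend
to infinity, for all $l>0$ and $a\ne b$,
\begin{equation}\label{eq:main}
q^{(l)}_{aa}=\sigma_\mu^{2\,(l)}+\sigma_y^{2\,(l)},\qquad
q^{(l)}_{ab}=\sigma_\mu^{2\,(l)},\qquad
c^{(l)}_{ab}=\frac{\gamma^{(l)}}{1+\gamma^{(l)}} .
\end{equation}
\end{theorem}

The formal statement and the proof are in App.~\ref{app:proof}. The idea is that
the initial condition does not distinguish between samples. The MF covariance
therefore has one diagonal value $q$ and one off-diagonal value $r$. A Gaussian
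sequence with this covariance can be written as
\begin{equation}\label{eq:idea}
Y(a)=\sqrt{r}\,Z+\sqrt{q-r}\;\epsilon(a),
\end{equation}
with independent standard Gaussians $Z,\epsilon(1),\epsilon(2),\dots$ Averaging
over $a$ gives the centre $\sqrt r\,Z$ and the data variance $q-r$.

\paragraph{Comparison with earlier proofs}
\citet{bassi} go from IGB to MF. They import a decomposition like
Eq.~\eqref{eq:idea}, with independence across nodes, from the analysis of MLPs
in \citet{francazi24}. They then control sums over the nodes of a layer with the
central limit theorem. Going from MF to IGB removes both steps, because
Eq.~\eqref{eq:idea} then follows by comparing two covariance matrices.

The shortest earlier argument we know of, and the closest to ours, is that of
\citet{luther} for ReLU MLPs without biases. They split the total variance into
a squared sample mean and a sample variance, and write the former as a
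covariance between two independent samples. They evaluate it with the recursion
of \citet{poole}, and use the concentration of the input overlap to move the
data average inside the iterated correlation map. This computes the data
variance \emph{averaged over networks}. To reach Thm.~\ref{thm:informal}, which
concerns the data variance of a \emph{single} network, one must add a proof of
self-averaging. Our argument needs neither the recursion nor the exchange of
averages, and obtains the value of the variance and its self-averaging in one
line.

\paragraph{Origin of the ingredients}
Eq.~\eqref{eq:idea} is the classical representation of equicorrelated Gaussians
\citep{dunnett}, and the Gaussian case of de Finetti's theorem. The argument
that $r\ge0$ is also classical \citep[see][]{aldous}. We reprove both. In MF
theory, \citet{yang} used permutation symmetry within a batch to describe fixed
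points with a two-valued covariance. Our contribution is to observe that these
facts suffice for the whole theorem.

\section{Scope of the mean-field hypothesis}\label{sec:scope}

This section explains what Defs.~\ref{def:mf} and~\ref{def:igb} cover. None of
it is used in the proof of the theorem.

\paragraph{Standard networks}
Def.~\ref{def:mf} asks for a Gaussian limit on every admissible dataset. For the
usual initialization, this is no more than the usual Gaussian limit.

\begin{proposition}[informal]\label{prop:informal}
If the first layer is dense and Gaussian, then in case (E) it suffices to check
Def.~\ref{def:mf} on one dataset, whatever the later layers are. MLPs with
Gaussian weights and biases, with or without pooling, satisfy
Def.~\ref{def:mf} in all three cases.
\end{proposition}

We prove this in App.~\ref{app:mf}. In particular, Eq.~\eqref{eq:main} holds
unconditionally for the ReLU and Tanh networks whose phase diagrams are drawn by
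\citet{bassi}.

\paragraph{Why one dataset is not enough in general}
For an arbitrary $F$, the MF regime must be read as a property of the
architecture and of the initial condition. If it is required of only one chosen
dataset, the theorem is false. Take $Y^{(1)}_i(a)=W_i\,\xi_1(a)+B_i$ with
independent standard Gaussians $W_i,B_i$. With $e_j$ the coordinate vectors,
take the orthogonal inputs
\[
\xi(1)=e_1+\sqrt{N_0-1}\,e_2,\qquad
\xi(a)=\sqrt{N_0}\,e_{a+1}\quad(2\le a<N_0).
\]
The nodes are i.i.d.\ centred Gaussians, but $q^{(1)}_{11}=2$ and
$q^{(1)}_{22}=1$, contradicting the first identity in Eq.~\eqref{eq:main}. On a
single dataset with a Gaussian limit, the identities force the covariance to
have one diagonal and one off-diagonal value. Steps 2 and 3 of our proof show
that this necessary condition is also sufficient.

\paragraph{Population averages}
The IGB quantities can also be defined through exact expectations over Gaussian
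inputs, which amounts to letting $D\to\infty$ first. App.~\ref{app:order} shows
that this gives the same signal distributions and, under a moment condition
satisfied by the MLPs above, the same variances.

\section{Conclusions and outlook}

The equivalence between MF and IGB follows from two facts: the signals are
Gaussian, and the samples are interchangeable. The architecture only sets the
values of $q$ and $r$. The argument does not apply as it stands to structured
datasets, whose samples are not all interchangeable. A natural next case is data
that are interchangeable within each class.

\paragraph{Practical Takeaway}
The proof also gives the correction due to a finite dataset. At infinite width,
Eq.~\eqref{eq:finiteD} shows that $\Var(\mu_D)=r+(q-r)/D$ and
$\E\,v_D=(q-r)(1-1/D)$. Their ratio is $(D\gamma+1)/(D-1)$, so a drift ratio
computed in this way from $D\ge2$ samples exceeds $\gamma$ by
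$(1+\gamma)/(D-1)$.

\appendix

\section{Proof of the equivalence between MF and IGB}\label{app:proof}

\begin{theorem}\label{thm:formal}
Let $\Arch$ be in the MF regime (Def.~\ref{def:mf}), and fix a layer $l>0$ and a
node. For every admissible dataset, the limits in Def.~\ref{def:igb} exist. The
limit of $\mu_D$ is a centred Gaussian and the limit of $v_D$ is a constant. For
all $a\neq b$,
\[
q^{(l)}_{aa}=\sigma_\mu^{2\,(l)}+\sigma_y^{2\,(l)},\qquad
q^{(l)}_{ab}=\sigma_\mu^{2\,(l)},
\]
and these values do not depend on the dataset. Whenever the correlation
coefficient is defined, that is, when $q^{(l)}_{aa}>0$, it equals
$\gamma^{(l)}/(1+\gamma^{(l)})$, read as $1$ if $\gamma^{(l)}=\infty$.
\end{theorem}

\begin{proof}
We drop the layer and node indices.

\emph{Step 1: the covariance takes two values.}
Take two admissible datasets. Using the first at even $N$ and the second at odd
$N$ gives a third admissible dataset. Its Gaussian limit exists, so the limits
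of the first two coincide. Hence $(q_{ab})$ does not depend on the dataset.
Swapping two samples preserves admissibility and swaps the corresponding rows
and columns of $(q_{ab})$. The matrix is therefore invariant under all such
swaps, so there are numbers $q,r$ with
\[
q_{aa}=q,\qquad q_{ab}=r\qquad\text{for all }a\ne b .
\]
(In case (G), take the two datasets to be independent draws. Alternating and
swapping preserve the law of the data, and a random variable that equals an
independent copy of itself is almost surely constant.)

\emph{Step 2: the signal is a shared term plus noise.}
Under the Gaussian limit, $Y(1)-Y(2)$ has variance $2(q-r)$ and $\avg{Y}_D$ has
variance $r+(q-r)/D$. These are non-negative for every $D$, so $0\le r\le q$.
Let $Z,\epsilon(1),\epsilon(2),\dots$ be independent standard Gaussians. Then,
for each $D$,
\begin{equation}\label{eq:rep}
\bigl(Y(a)\bigr)_{a\le D}\ \xrightarrow[N\to\infty]{\text{law}}\
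\bigl(\sqrt r\,Z+\sqrt{q-r}\;\epsilon(a)\bigr)_{a\le D},
\end{equation}
because the right-hand side is a centred Gaussian vector with covariance
$(q_{ab})$.

\emph{Step 3: averaging over the samples.}
The pair $(\mu_D,v_D)$ is a continuous function of $(Y(a))_{a\le D}$, so
\begin{equation}\label{eq:finiteD}
(\mu_D,v_D)\ \xrightarrow[N\to\infty]{\text{law}}\
\Bigl(\sqrt r\,Z+\sqrt{q-r}\,\avg{\epsilon}_D,\ \
(q-r)\bigl(\avg{\epsilon^2}_D-\avg{\epsilon}_D^2\bigr)\Bigr).
\end{equation}
By the law of large numbers, the right-hand side tends to $(\sqrt r\,Z,\ q-r)$
as $D\to\infty$. Thus $\sigma_\mu^2=r$ and $\sigma_y^2=q-r$, which are the two
identities. If $q>0$, then
$c_{ab}=r/q=\sigma_\mu^2/(\sigma_\mu^2+\sigma_y^2)=\gamma/(1+\gamma)$.
\end{proof}

Given the centre $\mu=\sqrt r\,Z\sim\Normal(0,\sigma_\mu^2)$, the limiting
signals in Eq.~\eqref{eq:rep} are i.i.d.\ $\Normal(\mu,\sigma_y^2)$. This is the
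IGB distribution of a node found by \citet{francazi24} and
\citet[App.~D]{bassi}.

\section{Networks in the mean-field regime}\label{app:mf}

We call a layer \emph{dense Gaussian} if it maps $x\in\R^n$ to $Wx+B$, with
entries $W_{ij}\sim\Normal(0,\sigma_w^2/n)$ and $B_i\sim\Normal(0,\sigma_b^2)$
that are independent of each other and of the other layers. By an \emph{MLP with
pooling} we mean a network of such layers,
$Y^{(l)}=W^{(l)}x^{(l-1)}+B^{(l)}$, where $x^{(0)}=\xi$, $n_0=N_0$ and
\[
x^{(l)}_j=\phi\bigl(Y^{(l)}_{k(j-1)+1},\dots,Y^{(l)}_{kj}\bigr),
\qquad j\le n_l\equiv N_l/k .
\]
Here $k$ is fixed and $\phi:\R^k\to\R$ is continuous with polynomial growth.
This includes ReLU and Tanh, alone ($k=1$) or followed by max or average
pooling. Part (ii) below is the standard Gaussian limit
\citep{daniely,lee,matthews,hanin}; we include the usual argument for
completeness.

\begin{proposition}\label{prop:mf}
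\begin{itemize}
\item[(i)] Suppose that $Y^{(1)}$ is a dense Gaussian layer applied to $\xi$. In
case (E), if the convergence in Def.~\ref{def:mf} holds for one admissible
dataset, it holds for all.
\item[(ii)] An MLP with pooling is in the MF regime in cases (E), (A) and (G).
In each hidden layer, $N_l^{-1}\sum_iY^{(l)}_i(a)Y^{(l)}_i(b)\to q^{(l)}_{ab}$
in probability. In case (G), every moment of $Y_i^{(l)}(a)$ over weights and
data is bounded in $N$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $D$. If layer $l$ is dense Gaussian then, given the data and the earlier
layers, the vectors $(Y^{(l)}_i(a))_{a\le D}$ are i.i.d.\ over $i$ with law
$\Normal(0,K^{(l)})$, where
\begin{equation}\label{eq:K}
K^{(l)}_{ab}=\sigma_w^2\,\frac{x^{(l-1)}(a)\cdot x^{(l-1)}(b)}{n_{l-1}}
+\sigma_b^2 .
\end{equation}

(i) In case (E), $K^{(1)}_{ab}=\sigma_w^2\delta_{ab}+\sigma_b^2$ for all large
$N$. Any two admissible datasets then give the first layer the same law. The
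same holds for the later layers, which see the data only through the first.

(ii) It suffices to treat case (A), which contains (E) and almost every draw in
(G). Indeed, a Gaussian overlap has mean $\delta_{ab}$ and fourth central moment
$O(N^{-2})$, so it converges almost surely by Markov's inequality and
Borel--Cantelli.

We show by induction that $K^{(l)}$ converges in probability to a deterministic
matrix $q^{(l)}$. For $l=1$ this follows from (A). Given the layers before $l$,
the entry $K^{(l+1)}_{ab}$ is an average of $n_l$ i.i.d.\ terms, with some mean
$T_{ab}(K^{(l)})$ and variance $V_{ab}(K^{(l)})$. The functions $T_{ab}$ and
$V_{ab}$ are finite and continuous on positive semidefinite matrices: write a
$\Normal(0,K)$ vector as $K^{1/2}$ times a standard one and use dominated
convergence. For $\eta>0$, Chebyshev's inequality gives
\[
\mathbb{P}\bigl(|K^{(l+1)}_{ab}-T_{ab}(K^{(l)})|>\eta\bigr)
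\le\E\min\Bigl\{1,\frac{V_{ab}(K^{(l)})}{n_l\,\eta^2}\Bigr\}\longrightarrow0 .
\]
Hence $K^{(l+1)}\to T(q^{(l)})\equiv q^{(l+1)}$. The same estimate applies to
$N_l^{-1}\sum_iY^{(l)}_i(a)Y^{(l)}_i(b)$, whose conditional mean is
$K^{(l)}_{ab}$. The characteristic function of $(Y^{(l)}_i(a))_{a\le D}$ is
$\E\,e^{-t^\top K^{(l)}t/2}$. By bounded convergence it tends to
$e^{-t^\top q^{(l)}t/2}$, which proves the Gaussian limit.

Finally, in case (G), Eq.~\eqref{eq:K} and Jensen's inequality give, for every
integer $p\ge1$,
\[
\E\,|Y^{(l)}_i(a)|^{2p}=(2p-1)!!\;\E\,(K^{(l)}_{aa})^p
\le C_p\bigl(1+\E\,|x^{(l-1)}_1(a)|^{2p}\bigr),
\]
with $C_p$ independent of $N$. The moment bounds follow by induction on $l$,
since $\phi$ has polynomial growth.
\end{proof}

\section{Taking the data average first}\label{app:order}

In this section the data are Gaussian, $\E$ is the expectation over both weights
and data, and $\avg{x}=\E[x\mid\W]$. We write $Y$ for the signal of one sample
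at a fixed node, and keep $q,r,Z,\epsilon$ from App.~\ref{app:proof}.

\begin{proposition}\label{prop:order}
Let $\Arch$ be in the MF regime in case (G). Let $f:\R\to\R^m$ be continuous,
with $f(Y)$ uniformly integrable in $N$; any bounded continuous $f$ qualifies.
Then
\[
\avg{f(Y)}\ \xrightarrow[N\to\infty]{\text{law}}\
\E\bigl[f(\sqrt r\,Z+\sqrt{q-r}\;\epsilon(1))\bigm|Z\bigr].
\]
In particular, if $Y^2$ is uniformly integrable, then $\Var\avg{Y}\to r$, and
$\avg{Y^2}-\avg{Y}^2\to q-r$ in probability.
\end{proposition}

\begin{proof}
Since $q$ and $r$ do not depend on the draw, bounded convergence shows that
Eq.~\eqref{eq:rep} also holds under the joint law of weights and data. The limit
of $f(Y)$ is integrable by Fatou's lemma. By the law of large numbers at fixed
$Z$, the average $\avg{f(Y)}_D$ has the stated limit as $N\to\infty$ and then
$D\to\infty$.

Given $\W$, the signals $Y(a)$ are i.i.d. Splitting $f$ according to whether
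$|f|\le M$, and bounding the first part by its variance, gives
\[
\E\,\bigl|\avg{f(Y)}_D-\avg{f(Y)}\bigr|
\le\frac{M}{\sqrt D}+2\sup_N\E\bigl[|f(Y)|\,\mathbf 1_{\{|f(Y)|>M\}}\bigr].
\]
With $M=D^{1/4}$, the right-hand side tends to zero as $D\to\infty$ and does not
depend on $N$. Testing against bounded Lipschitz functions shows that
$\avg{f(Y)}$ has the same limit in law.

For the last claim, take $f(y)=(y,y^2)$. Then
$(\avg{Y},\avg{Y^2}-\avg{Y}^2)$ converges in law to $(\sqrt r\,Z,\ q-r)$. The
variance of $\avg{Y}$ converges as well, because $\avg{Y}^2\le\avg{Y^2}$ is
uniformly integrable.
\end{proof}

By Prop.~\ref{prop:mf}(ii), $Y^2$ is uniformly integrable for every MLP with
pooling.

\end{document}
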